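\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newcommand\E{\mathbb E}
\newcommand\Prob{\mathbb P}
\newcommand\Var{\operatorname{Var}}
\newcommand\Poi{\operatorname{Poi}}
\newcommand\half{\tfrac12}
\newcommand\mx[1]{\operatorname{max}^{(#1)}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{Limit Laws for the Distance to the Whole Fr\'echet Mean Set\\ of a Random Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the Frobenius distance between graph Laplacians, the Erd\H{o}s--R\'enyi graph $G_{n,p}$ usually has a very large set of Fr\'echet means. Feng, Tang and Hu proved that the distance to one mean, fixed in advance, is asymptotically normal when $n^2p(1-p)\to\infty$. Under the same condition, which is also necessary, we prove that the distances to the nearest and to the farthest mean are asymptotically normal as well. We find the limiting variances in the very sparse, sparse and dense regimes. When $np\to c\in(0,\infty)$, finding the nearest mean amounts to a maximum $b$-matching problem. We prove a central limit theorem for the $b$-matching number, with a variance in closed form, for every fixed $b\ge1$ and $c>0$.

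\bigskip
\noindent{\it Keywords:} Erd\H{o}s--R\'enyi random graph; Fr\'echet mean set; $b$-matching; local weak convergence; central limit theorem

\noindent{\it AMS 2020 Subject Classification}: Primary 05C80, 60F05; secondary 05C70
\end{abstract}

\section{Introduction}

A {\em Fr\'echet mean} \cite{Fre} of a random element $X$ of a metric space is a point $x$ that minimizes $\E[d^2(x,X)]$. There may be many such points, and the law of $X$ singles out only the set of all of them. The distance to this set measures the deviation of an observation without an arbitrary choice of mean.

Meyer \cite{Mey} determined the Fr\'echet means of random graphs with independent edges under the Hamming distance. Feng, Tang and Hu \cite{FTH} studied $G_{n,p}$ under the Frobenius distance $d_{\rm F}$ between Laplacian matrices, and showed that the mean set $\mathcal M_n$ consists of regular or almost regular graphs. Their main theorem says that $d_{\rm F}^2(G_{n,p},R_n)$ is asymptotically normal if $n^2p(1-p)\to\infty$ and $R_n\in\mathcal M_n$ is deterministic. Their computations are carried out for $np\notin\mathbb Z$ and $n\lfloor np\rfloor$ even.

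In this paper the mean may depend on the observed graph. We consider the three distances
\[
F_n^-=\min_{R\in\mathcal M_n}d_{\rm F}(G_{n,p},R),\qquad
F_n^0=d_{\rm F}(G_{n,p},R_n),\qquad
F_n^+=\max_{R\in\mathcal M_n}d_{\rm F}(G_{n,p},R).
\]
We prove that all three, and their squares, are asymptotically normal whenever $n^2p(1-p)\to\infty$, with no arithmetic condition on $n$ and $p$ (Theorems \ref{thm:main} and \ref{thm:dist}). The statement about $F_n^0$ contains the theorem of \cite{FTH}. The three distances behave differently. For instance, if $np(1-p)\to\infty$, then the distance to the mean set is asymptotically $\sqrt3$ times smaller than the distance to a prescribed mean, while its fluctuations are $\sqrt3$ times larger. We center by exact expectations, which we evaluate only to first order, and we do not obtain rates of convergence.

The hard case is $np\to c\in(0,\infty)$. Whereas $(F_n^0)^2$ is a quadratic polynomial in the edge indicators, $(F_n^-)^2$ then involves the {\em $b$-matching number} $\nu_b$ with $b=\lfloor np\rfloor$. This is the largest number of edges in a subgraph of maximum degree at most $b$. Its first-order asymptotics were found by Karp and Sipser \cite{KS} for $b=1$ and by Salez \cite{Sal} for all $b$. For $b=1$, asymptotic normality is due to Pittel \cite{Pit} for $c<1$, to Krea\v ci\'c \cite{Kre} for $c>e$, and to Glasgow, Kwan, Sah and Sawhney \cite{GKSS} for all $c$. The last paper describes the variance by an integral along the solution of a system of differential equations. We know of no earlier central limit theorem for $b\ge2$ and general $c$. For matchings with random weights, see Cao \cite{Cao} and Jing, Lam and Sen \cite{JLS}. Cao's general criterion needs a form of long-range independence, and this fails for the recursion governing $\nu_{\lfloor c\rfloor}$ when $c$ is large (Remark \ref{rem:core}).

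We prove a central limit theorem for $\nu_b$, jointly with degree statistics and with a closed formula for the variance, for every fixed $b\ge1$ and $c>0$ (Theorems \ref{thm:mom} and \ref{thm:match}). The main step is to remove the parity terms of large components from Tutte's formula. This changes $\nu_b$ by $o(\sqrt n)$, and we show that it makes the effect of a single edge asymptotically local.

Several tools are borrowed. The messages of Section 3 are the zero-temperature cavity messages for matchings; see \cite{ZM,Sal}. Building a matching on a tree from a distributional fixed point is an idea of Aldous \cite{Ald}, and solving such an equation through a conserved quantity appears in W\"astlund \cite{Was}. Rewiring a graph with prescribed messages, combined with a first moment bound, is used in \cite{CCKLR}. The orthogonal expansion is that of Janson \cite{J94}. Our variance is a vertex term minus an edge term, as is usual in the cavity method; see \cite{MPS} for a non-rigorous use of that method to compute fluctuations.

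We use the following notation. Put $q=1-p$ and $x_+=\max\{x,0\}$ for a parenthesized expression $x$. Graphs on $[n]=\{1,\dots,n\}$ are identified with their edge sets. We write $G=G_{n,p}$, with degrees $X_1,\dots,X_n$, maximum degree $X_{\max}$, edge indicators $I_e$ and $\xi_e=I_e-p$. For a graph parameter $g$, let $\Delta_eg=g(G+e)-g(G-e)$. Finally, $Y_n^*=(F_n^*)^2$ for $*\in\{-,0,+\}$, and $\xrightarrow{D}$ is convergence in distribution.

Section 2 expresses the extreme distances through degrees and $\nu_b$. Section 3 determines the effect of one edge on the $b$-matching number and deduces its first two moments. Section 4 states and proves the limit laws.

\section{Nearest and farthest Fr\'echet means}

If $R$ has degrees $D_1,\dots,D_n$, then
\begin{equation}\label{eq:dF}
d_{\rm F}^2(G,R)=\sum_i(X_i-D_i)^2+2|G\triangle R|.
\end{equation}
Complementation preserves $d_{\rm F}$ and exchanges $G_{n,p}$ with $G_{n,q}$, so it also exchanges their mean sets. We therefore assume $p\le\half$ from now on.

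Let $m=\lfloor np\rfloor$, and let $\iota=1$ if $np$ is an integer and $\iota=0$ otherwise. By \cite[Theorem 1]{FTH}, membership in $\mathcal M_n$ depends only on the degree sequence, and the following holds.
\begin{itemize}
\item If $\iota=1$, the means are exactly the graphs with all degrees in $\{m-1,m\}$.
\item If $\iota=0$, all degrees of a mean equal $m$, with at most one exception, which is $m\pm1$. For $m=0$ the only mean is the empty graph.
\end{itemize}
Define
\[
\varphi(k)=(k-m)^2+k+m,\qquad
\varphi_-(k)=\varphi(k)-2\iota(m-k)_+,\qquad
\varphi_+(k)=\varphi(k)+2\iota(k-m)_+ .
\]
For $R\in\mathcal M_n$ with $D_i=m-\delta_i$, formula \eqref{eq:dF} becomes
\begin{equation}\label{eq:id}
d_{\rm F}^2(G,R)=\sum_i\varphi(X_i)+2\sum_i\delta_i(X_i-m)-4|G\cap R|+\sum_i(\delta_i^2-\delta_i),
\end{equation}
where the last sum is $0$ or $2$. To optimize over $R$ we use a switching argument, in the spirit of the regularization procedure of Nikiforov \cite{Nik}.

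\begin{lemma}\label{lem:complete}
Let $D_1,\dots,D_n\in\{0,\dots,n-1\}$ have even sum and differ by at most one. Let $M$ be a graph with $\deg_M(i)\le D_i$ for all $i$, and put $2k=\sum_i(D_i-\deg_M(i))$. Then some graph $R$ with degrees $D_i$ satisfies $|R\setminus M|\le2k$ and $|M\setminus R|\le\min\{k,\max_iD_i^2\}$.
\end{lemma}

\begin{proof}
Call $i$ deficient if its current degree is below $D_i$. If two deficient vertices are non-adjacent, join them. Otherwise the deficient vertices form a clique. Then there are at most $\max_iD_i$ of them, and the total deficiency is at most $\max_iD_i^2$.

In the second case take deficient vertices $u\ne v$, or take $u=v$ if there is only one, whose deficiency is then at least two. Some $a\ne u$ is not adjacent to $u$. It is not deficient, so $\deg a\ge D_v-1$. If $u\ne v$, then $\deg a\ge\deg v$, and $u$ is adjacent to $v$ but not to $a$. If $u=v$, then $\deg a>\deg v$. Either way, $a$ has a neighbor $a'\ne v$ that is not adjacent to $v$. Replace the edge $aa'$ by $ua$ and $va'$.

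Each step lowers the total deficiency by two, adds at most two edges and deletes at most one. Deletions occur only in the second case. This gives the stated bounds.
\end{proof}

\begin{proposition}\label{prop:red}
For every realization of $G$, with implied constants depending only on $m$,
\[
Y_n^-=\sum_i\varphi_-(X_i)-4\nu_m(G)+O(1+X_{\max}),\qquad
Y_n^+=\sum_i\varphi_+(X_i)+O(1+X_{\max}).
\]
\end{proposition}

\begin{proof}
Every mean satisfies $0\le|G\cap R|\le\nu_m(G)+1$. So \eqref{eq:id} gives the lower bound on $Y_n^-$ and the upper bound on $Y_n^+$.

For the converse bounds we first choose degrees. If $\iota=0$, take those of any mean. If $\iota=1$, take $\delta_i=\mathbf 1\{X_i<m\}$ for $Y_n^-$ and $\delta_i=\mathbf 1\{X_i>m\}$ for $Y_n^+$, changing one $\delta_i$ if parity requires it.

For $Y_n^-$, take a maximum $m$-matching of $G$. After the deletion of at most one edge, its degrees are bounded by the $D_i$. Lemma \ref{lem:complete} gives a mean with $|G\cap R|\ge\nu_m(G)-1-(m+1)^2$.

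For $Y_n^+$, let $M$ be a maximal graph disjoint from $G$ with degrees bounded by the $D_i$. Its deficient vertices are pairwise adjacent in $G\cup M$, so $k=O(1+X_{\max})$. Lemma \ref{lem:complete} gives a mean with $|G\cap R|\le2k$. In both cases \eqref{eq:id} completes the proof.
\end{proof}

\begin{proposition}\label{prop:dense}
If $np\to\infty$, then $\E Y_n^-\sim n^2pq$, $\E Y_n^0\sim3n^2pq$ and $\E Y_n^+\sim n^2p(q+2)$.
\end{proposition}

\begin{proof}
Let $B(G)=\sum_i(1+|X_i-m|)$, so that $\E B(G)=O(n\sqrt{np})=o(n^2p)$. Uniformly over $R\in\mathcal M_n$, the first sum in \eqref{eq:dF} is $\sum_i(X_i-m)^2+O(B(G))$, and $\E\sum_i(X_i-m)^2\sim n^2pq$.

Fix the degrees $D_i$ of a mean. Deleting at most $\sum_i(X_i-D_i)_+$ edges of $G$ leaves a graph to which Lemma \ref{lem:complete} applies with $2k\le B(G)$. Hence some mean has $|G\triangle R|\le3B(G)$, which proves the first claim.

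Next, $2|G\triangle R|=2|G|+2|R|-4|G\cap R|$, and $2\E|G|\sim2|R|\sim n^2p$. The second claim follows from $\E|G\cap R_n|=p|R_n|$. Since $p\le\half$, we can couple $G$ with an edge-disjoint graph $G'$ of the same law. A mean with $|G'\triangle R|\le3B(G')$ has $|G\cap R|\le3B(G')$, which proves the third claim.
\end{proof}

\section{First two moments of the $b$-matching number}

In this section $b\ge1$ is fixed and $np\to c\in(0,\infty)$. Put
\[
f(x)=\Prob(\Poi(cx)<b),
\]
and let $x^-\le x^+$ be the smallest and largest solutions of $f(f(x))=x$ in $[0,1]$. Since $f$ is decreasing, $f(x^\pm)=x^\mp$, and both numbers lie in $(0,1)$. Let $N^-\le N^+\le N$ count the points of one unit-rate Poisson process in $[0,cx^-]$, $[0,cx^+]$ and $[0,c]$. Set
\[
\Lambda=\half\big(\min\{b,N^-\}+\min\{b,N^+\}\big),\qquad \gamma=\E\Lambda-\frac c2x^-x^+ .
\]
Let $t\in\mathbb R$, let $\psi:\mathbb Z_{\ge0}\to\mathbb R$ grow at most polynomially, and write $\nabla\psi(k)=\psi(k+1)-\psi(k)$. Define
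\begin{align}
S_n(\psi,t)&=\sum_i\psi(X_i)+t\,\nu_b(G),\notag\\
\sigma^2(\psi,t)&=\Var\big(\psi(N)+t\Lambda\big)+c\big(\E\nabla\psi(N)\big)^2-\frac{ct^2}4x^-(x^-+x^+).\label{eq:sigma}
\end{align}
For $b=0$ we have $\nu_0=x^\pm=\Lambda=\gamma=0$, so that case is covered by taking $t=0$.

\begin{theorem}\label{thm:mom}
Under these assumptions,
\[
\frac1n\E S_n(\psi,t)\to\E\psi(N)+t\gamma,\qquad \frac1n\Var S_n(\psi,t)\to\sigma^2(\psi,t).
\]
Moreover, $\sigma^2(\psi,t)>0$ if the graph parameter $\sum_v\psi(\deg v)+t\nu_b$ takes different values on two trees of the same order.
\end{theorem}

The limit of $\E\nu_b/n$ is known \cite{Sal}; our argument recovers it along the way.

Let $T$ be the Galton--Watson tree with $\Poi(c)$ offspring and root $o$. We use some standard facts about $G$ \cite{vdH}. The fixed-radius neighborhoods of finitely many given vertices converge in law to those of independent copies of $T$, and their sizes have bounded moments. Hence the frequency of each local pattern converges in probability. The expected number of cycles of a given length is bounded.

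We also use two facts about local limits of uniformly rooted finite marked graphs \cite{AL}. They obey the mass transport principle $\E\sum_{v\sim o}\Phi(o,v)=\E\sum_{v\sim o}\Phi(v,o)$ for isomorphism-invariant $\Phi\ge0$. An invariant property that holds almost surely at the root holds almost surely at every vertex.

\subsection{A fractional $b$-matching on the limiting tree}

For a finite family of numbers in $\{0,\half,1\}$, padded with zeros, let $\mx{j}$ be its $j$-th largest member and $\Sigma_b$ the sum of its $b$ largest members. On a locally finite graph define {\em messages} by $\mu^0_{u\to v}=\half$ and
\begin{equation}\label{eq:rec}
\mu^{r+1}_{u\to v}=1-\mx b\{\mu^r_{w\to u}:w\sim u,\ w\ne v\}.
\end{equation}
Define $\mu^{r+1}_u$ in the same way, using all neighbors of $u$. The output of \eqref{eq:rec} is $1$ exactly when fewer than $b$ inputs are non-zero. It is $0$ exactly when at least $b$ inputs equal $1$. So an integer output is unaffected by changes to inputs equal to $\half$, and induction gives the following freezing property.
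\begin{itemize}
\item[(F)] If $\mu^r_{u\to v}\in\{0,1\}$, then the iteration \eqref{eq:rec}, started from any values in $\{0,\half,1\}$, takes this same value on $u\to v$ at all times $\ge r$.
\end{itemize}
In particular $\mu=\lim_r\mu^r$ exists and is a fixed point of \eqref{eq:rec}.

Consider a message from a child to its parent in $T$. The pair $(\Prob(\mu^r=1),\Prob(\mu^r\ne0))$ starts at $(0,1)$ and evolves by $(x,x')\mapsto(f(x'),f(x))$. Hence $\Prob(\mu=1)=x^-$ and $\Prob(\mu\ne0)=x^+$. Let $N^-(u)$ count the messages $\mu_{w\to u}$ equal to $1$, and let $N^+(u)$ count the non-zero ones. Then $(N^-(o),N^+(o),\deg o)$ has the law of $(N^-,N^+,N)$, and $\Lambda$ corresponds to $\Sigma_b\{\mu_{w\to o}\}$.

A {\em core edge} is an edge with both messages equal to $\half$. A {\em core vertex} is a vertex with $N^-(u)<b<N^+(u)$. The ends of a core edge are core vertices. A core vertex sends $\half$ to all its neighbors, so it meets $N^+(u)-N^-(u)\ge2$ core edges. If $x^-=x^+$, then almost surely no message equals $\half$.

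\begin{remark}\label{rem:core}
For $b=\lfloor c\rfloor$ and all large $c$ we have $x^-<x^+$, so the core matters for Fr\'echet means. Indeed, suppose $x^-=x^+=x$. Then $|f'(x)|=c\,\Prob(\Poi(cx)=b-1)\le1$. Put $u=c(1-x)=c\,\Prob(\Poi(cx)\ge b)$. If $u>1$, comparing the Poisson tail with a geometric series gives $u\le cx/(b-cx)\le c/(u-1)$. Thus $u\le1+\sqrt c$. But then $u/c=\Prob(\Poi(c-u)\ge b)$ is bounded away from zero, which is impossible for large $c$.
\end{remark}

\begin{lemma}\label{lem:rde}
Suppose $x^-<x^+$. Then $f'(x^-)f'(x^+)<1$. Moreover, let $W$ be $\varsigma$ times a standard exponential variable, where $\varsigma\in\{1,-1\}$. There is a variable $Z\in[-\infty,\infty]$ with $\Prob(Z=-\infty)=x^-$ and $\Prob(Z=\infty)=1-x^+$ that has the law of the $b$-th largest of $W_1-Z_1,\dots,W_N-Z_N$. Here $N$ and the copies $W_i,Z_i$ are independent, and the $b$-th largest is $-\infty$ if $N<b$.
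\end{lemma}

\begin{proof}
We first use a standard Schwarzian derivative argument \cite{Sin}. As $f'(x)=-c\,\Prob(\Poi(cx)=b-1)$,
\[
\mathsf Sf:=(\log|f'|)''-\half\big((\log|f'|)'\big)^2=-\frac{b-1}{x^2}-\frac12\Big(\frac{b-1}x-c\Big)^2<0\qquad(x>0).
\]
So $f_2=f\circ f$ satisfies $\mathsf Sf_2=(\mathsf Sf\circ f)(f')^2+\mathsf Sf<0$, which means that $(f_2')^{-1/2}$ is strictly convex. The fixed point $x^0$ of $f$ lies in $(x^-,x^+)$. By Rolle's theorem, $f_2'=1$ at a point of $(x^-,x^0)$ and at a point of $(x^0,x^+)$. By convexity, $f_2'>1$ between these points and $f_2'<1$ outside them. Hence $f'(x^-)f'(x^+)=f_2'(x^-)<1$. Also $f_2(x)-x$ is negative on $(x^-,x^0)$ and positive on $(x^0,x^+)$.

Now consider the differential equations
\[
\varsigma A'=f(B)-A,\qquad \varsigma B'=B-f(A).
\]
They conserve the symmetric function $Q(A,B)=\int_0^Af+\int_0^Bf-AB$. The corners $(x^-,x^+)$ and $(x^+,x^-)$ of the square $[x^-,x^+]^2$ are equilibria; let $Q_0$ be the value of $Q$ there. The function $Q(A,\cdot)$ is strictly concave, with its maximum where $f(B)=A$. Hence $Q<Q_0$ on the rest of the boundary of the square. Further, $\frac{d}{dx}Q(x,f(x))=f'(x)(f_2(x)-x)$. Hence $Q>Q_0$ on the curves $B=f(A)$ and $A=f(B)$ inside the open square.

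Choose $a$ with $Q(a,a)=Q_0$, in $(x^0,x^+)$ if $\varsigma=1$ and in $(x^-,x^0)$ if $\varsigma=-1$. The solution with $A(0)=B(0)=a$ stays in the open square and avoids both curves. So $A'<0<B'$ at all times, as at time $0$. Its limits at $\pm\infty$ are equilibria of level $Q_0$, whence $A(-\infty)=x^+$ and $A(\infty)=x^-$. Uniqueness of solutions gives $B(z)=A(-z)$. Thus $A(z)+\varsigma A'(z)=f(A(-z))$, and integration yields
\[
A(z)=\int_0^\infty e^{-s}f(A(\varsigma s-z))\,ds=\E f(A(W-z)).
\]
Define $Z$ by $\Prob(Z\le z)=f(A(z))$ for real $z$. It has the required atoms, and $\Prob(W-Z>z)=A(z)$. The probability that fewer than $b$ of the $W_i-Z_i$ exceed $z$ is therefore $f(A(z))$.
\end{proof}

A {\em labeling} is a map $y$ from the vertices to $\{0,\half,1\}$. Given edge weights $\omega$, call $y$ {\em compatible} if, for all vertices $u$ and edges $uv$,
\[
y_u>0\ \Rightarrow\ \sum_{w\sim u}\omega_{uw}=b,\qquad
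y_u+y_v>1\ \Rightarrow\ \omega_{uv}=0,\qquad
y_u+y_v<1\ \Rightarrow\ \omega_{uv}=1.
\]
Let $\bar y_u=0$ if $N^+(u)<b$, let $\bar y_u=1$ if $N^-(u)>b$, and let $\bar y_u=\half$ otherwise.

\begin{lemma}\label{lem:omega}
There are weights $\omega_{uv}\in[0,1]$ on the edges of $T$, given by a measurable rule that does not depend on the root, with the following properties. Almost surely $\sum_{v\sim u}\omega_{uv}\le b$ for all $u$, the labeling $\bar y$ is compatible, and $0<\omega_{uv}<1$ on every core edge. Moreover, $\E\sum_{v\sim o}\omega_{ov}=2\gamma$.
\end{lemma}

\begin{proof}
{\em Core edges.} Assume $x^-<x^+$ and fix $\varsigma$. For a rooted tree let $\rho_0$ be the law of $Z$. Let $\rho_{r+1}$ be the law of the $b$-th largest of the $W_i-Z_i$, where all variables are independent and $Z_i$ has the law $\rho_r$ of the subtree of the $i$-th child. By Lemma \ref{lem:rde}, $\rho_r(T)$ is a measure-valued martingale with respect to the generations of $T$. So it converges weakly on $[-\infty,\infty]$, almost surely. The limit $\rho(T)$ obeys the same recursion, and its expectation is the law of $Z$.

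By induction on the freezing time, $\rho(T)$ is the point mass at $-\infty$ when $\mu_o=1$, and at $\infty$ when $\mu_o=0$. These events have probabilities $x^-$ and $1-x^+$, so they account for all the mass of $Z$ at $\pm\infty$. Hence $\rho(T)$ is carried by $\mathbb R$ when $\mu_o=\half$. Let $T_{u\to v}$ be the component of $u$ in $T-uv$, rooted at $u$. The same statements hold for all $T_{u\to v}$: by the branching property if $v$ is the parent of $u$, and by the recursion otherwise.

For a core edge $uv$ put $\omega^\varsigma_{uv}=\Prob(W>Z'+Z''\mid T)$, where $W$, $Z'\sim\rho(T_{u\to v})$ and $Z''\sim\rho(T_{v\to u})$ are independent given $T$. Since $Z'+Z''$ is finite, $\omega^{1}_{uv}>0$ and $\omega^{-1}_{uv}<1$. Let $\omega_{uv}\in(0,1)$ be the average of these two numbers.

At a core vertex $u$, take independent $W_v$ and $Z_v\sim\rho(T_{v\to u})$ for $v\sim u$. Then $N^-(u)$ of the values $W_v-Z_v$ are $\infty$, the core edges give distinct finite values, and the remaining values are $-\infty$. By the recursion for $\rho$, the weight $\omega^\varsigma_{uv}$ is the probability that $W_v-Z_v$ is among the $b$ largest. So the core edges at $u$ have total weight $b-N^-(u)$.

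{\em Other edges.} Each vertex $v$ orders its incoming messages equal to $1$ by freezing time, breaking ties uniformly at random, and {\em selects} the edges of the first $\min\{b,N^-(v)\}$. For a non-core edge let $\omega_{uv}$ be the probability, given $T$, that at least one end selects it. Note that
\begin{equation}\label{eq:sel}
\text{if $\mu_{u\to v}=1$ and $\mu_{v\to u}\ne0$, then $N^-(v)\le b$, so $v$ selects $uv$.}
\end{equation}
We count the selected edges at a vertex $u$.
\begin{itemize}
\item If $N^-(u)\ge b$, then $u$ selects $b$ edges and sends $0$ along the others. The count is $b$.
\item If $u$ is a core vertex, the count is $N^-(u)$, so the total weight at $u$ is $b$.
\item If $N^-(u)<b=N^+(u)$, then $u$ sends $1$ along the $b$ edges with non-zero incoming message, and $\half$ along the others. By \eqref{eq:sel} the count is $b$.
\item If $N^+(u)<b$, then $u$ sends $1$ everywhere, and by \eqref{eq:sel} each selected edge $uv$ is selected by $v$. For such an edge let $\tau_v$ be the freezing time of $u\to v$. Fewer than $b$ messages into $v$ equal $1$ at time $\tau_v-1$, so $\mu^r_{v\to u}\ne0$ for all $r\le\tau_v$. Apply \eqref{eq:rec} to $u\to v$ at time $\tau_v$, for the selected edge with the smallest $\tau_v$. It shows that there are fewer than $b$ other selected edges, so the count is at most $b$.
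\end{itemize}
This proves the bound on the total weight and the first compatibility condition. If $\bar y_v=1$ and $uv$ is selected, then $\mu_{v\to u}=0$ and $\mu_{u\to v}=1$, so $\bar y_u=0$. If $\bar y_u=0$ and $uv$ is not selected, then $N^-(v)>b$, so $\bar y_v=1$. These are the other two conditions.

By \eqref{eq:sel}, both ends select an edge exactly when both its messages are $1$. By mass transport, the expected number of selected edges at $o$ is therefore $2\E\min\{b,N^-\}-c(x^-)^2$. The core edges at $o$ have expected weight
\[
\E\big[(b-N^-);N^-<b<N^+\big]=\E\min\{b,N^+\}-\E\min\{b,N^-\}-\E\big[N^+-N^-;N^+\le b\big].
\]
The last expectation is $c(x^+-x^-)\Prob(N^+<b)=c(x^+-x^-)x^-$. The two contributions add up to $2\gamma$.
\end{proof}

\subsection{The effect of one edge}

The {\em cost} of a labeling is
\[
C(y)=b\sum_vy_v+\sum_{uv\in G}(1-y_u-y_v)_+ .
\]
A {\em cluster} is a component $K$ of the subgraph induced by $\{y=\half\}$. It is {\em odd} if $b|K|$ plus the number of edges from $K$ to $\{y=0\}$ is odd. Thus $2C(y)$ has the parity of the number of odd clusters. Tutte's formula for simple $b$-matchings \cite[Theorem 33.1]{Sch} states that
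\[
\nu_b(G)=\min_y\big\{C(y)-\half\,\#\{\text{odd clusters}\}\big\}.
\]
Call a cluster {\em small} if it has at most $n^{2/3}$ vertices. Define $\tilde\nu(G)$ by the same minimum, counting only small odd clusters. One edge changes $C(y)$ by at most $1$ and this count by at most $2$. Hence
\begin{equation}\label{eq:tilde}
0\le\tilde\nu-\nu_b\le n^{1/3},\qquad|\Delta_e\tilde\nu|\le2 .
\end{equation}
From now on $y$ is chosen uniformly among those minimizers for $\tilde\nu(G)$ that have the fewest labels $\half$. The pair $(G,y)$ is exchangeable.

\begin{lemma}\label{lem:round}
Changing any non-empty set of the labels $\half$ of $y$ into integers strictly increases $C$. The expected number of clusters of $y$ is $o(n)$.
\end{lemma}

\begin{proof}
Distinct clusters are non-adjacent, so the change in $C$ is additive over clusters. It suffices to treat a change inside one cluster $K$, which leaves the other clusters and their parities intact. Suppose that $C$ does not increase. If it decreases, it does so by at least $\half$, which pays for the possible loss of $K$ from the count. If it is unchanged and $K$ is small and odd, then by parity some piece of $K$ is a small odd cluster. In all cases we obtain a minimizer with fewer labels $\half$, a contradiction.

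The two proper colorings of a bipartite cluster by $0$ and $1$ would change $C$ by opposite amounts. So every cluster contains a cycle. For each $L$, the number of clusters is thus at most $n/L$ plus the number of cycles of length at most $L$.
\end{proof}

\begin{proposition}\label{prop:local}
We have $\E\nu_b(G)/n\to\gamma$. Moreover, for $e=\{1,2\}$, with $\mu_1^r,\mu_2^r$ computed in $G-e$,
\[
\lim_{r\to\infty}\limsup_{n\to\infty}\Prob\big(\Delta_e\tilde\nu\ne(\mu_1^r+\mu_2^r-1)_+\big)=0 .
\]
\end{proposition}

\begin{proof}
Give $v$ the {\em mark} $\diamond$ if it lies in a small cluster, and the mark $y_v$ otherwise. Every subsequence has a further subsequence along which the marked graph converges locally in law to a marked version of $T$. In Steps 1--4 we fix such a limit and write $y$ for its labeling too.

\medskip\noindent{\em Step 1: the limit labeling is compatible.}
Put $\mathcal C(y)=\E[by_o+\half\sum_{v\sim o}(1-y_o-y_v)_+]$. By Lemma \ref{lem:omega} and mass transport,
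\begin{equation}\label{eq:slack}
\mathcal C(y)-\gamma=\E\Big[y_o\Big(b-\sum_{v\sim o}\omega_{ov}\Big)+\frac12\sum_{v\sim o}\big\{(1-y_o-y_v)_+-\omega_{ov}(1-y_o-y_v)\big\}\Big].
\end{equation}
The vertex term and the edge terms are non-negative, and they vanish exactly under the compatibility conditions. The same identity for $\bar y$ gives $\mathcal C(\bar y)=\gamma$.

Label $G$ by the rule defining $\bar y$, with $\mu^r$ in place of $\mu$. Letting $n\to\infty$ and then $r\to\infty$ shows that $\E\min_{y'}C(y')\le\gamma n+o(n)$. By Lemma \ref{lem:round}, $\E C(y)=\E\tilde\nu+o(n)$, and clearly $\tilde\nu\le\min_{y'}C(y')$. Hence $\mathcal C(y)\le\gamma$. By \eqref{eq:slack}, equality holds and $y$ is almost surely compatible. As the subsequence was arbitrary, $\E\nu_b/n\to\gamma$ follows as well.

Let $y'$ differ from $y$ at finitely many vertices of $T$. The change in cost is well defined. It equals the sum, over all vertices and edges, of the non-negative terms in \eqref{eq:slack} evaluated at $y'$. So the change is non-negative, and it is zero exactly when $y'$ is compatible.

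\medskip\noindent{\em Step 2: every core vertex has the mark $\half$.}
Assume $x^-<x^+$. Let $G_r$ consist of the edges of $G$ whose two messages $\mu^r$ equal $\half$, together with their ends. Let $d_v$ be its degrees and $E$ its number of edges.

We claim that, given $G\setminus G_r$ and $(d_v)$, the graph $G_r$ is uniform among simple graphs with these degrees. First, $G_r$ is an induced subgraph. Indeed, let $uv\in G$ and $uu',vv'\in G_r$. If both messages on $uv$ are $\half$ at a time $s<r$, then $u\to v$ and $u\to u'$ have the same multiset of inputs, and so do $v\to u$ and $v\to v'$. Hence both are $\half$ at time $s+1$. Replacing $G_r$ by any simple graph with the same degrees therefore gives a simple graph of the same probability. By induction up to time $r$, the retained edges keep their messages and the new edges carry $\half$. This proves the claim.

Call an edge {\em proper} if its ends have marks $0$ and $1$, or both $\half$, or both $\diamond$. Core edges of $T$ are proper, because $0<\omega_{uv}<1$ forces $y_u+y_v=1$. The number of core edges at $o$ is never one, and it is at least three with positive probability. By local convergence and Markov's inequality, there are $c_0>0$ and $\varepsilon_r\to0$ such that the following hold with probability at least $1-\varepsilon_r-o(1)$:
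\begin{itemize}
\item[(a)] at least $c_0n$ vertices have $d_v\ge3$, at most $\varepsilon_rn$ have $d_v=1$, and $E\le cn$, $\sum d_v^2=O(n)$, $\max d_v\le\log n$;
\item[(b)] at most $\varepsilon_rn$ edges of $G_r$ are improper.
\end{itemize}
Split the mark $\diamond$ into two letters, cluster by cluster, so that their numbers of half-edges in $G_r$ differ by at most $n^{2/3}\log n$. Each of these two letters forms a proper pair only with itself. We now have five letters, each with exactly one proper partner, and (b) still holds.

Fix degrees satisfying (a) and any assignment $\ell$ of the five letters to the vertices. Let $\beta_a$ be the fraction of half-edges with letter $a$, and put $\pi=\prod_v\beta_{\ell(v)}^{d_v/2}$. Generate a uniform pairing by ordering the $2E$ half-edges at random and pairing consecutive ones. Their letters form a uniform word with letter frequencies $\beta$. By the usual bound on multinomial coefficients, there are at least $(2E+1)^{-5}\pi^{-2}$ such words.

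Weigh a word by the product of $\beta_a$ over its letters. The whole word has weight $\pi^2$, so the subword in the odd positions or the one in the even positions has weight at least $\pi$. At most $1/\pi$ words of length $E$ are that heavy. Such a subword determines the whole word outside the improper pairs. So the probability of at most $\varepsilon_rn$ improper pairs is, for large $n$, at most
\[
2(2E+1)^5\,\pi\sum_{j\le\varepsilon_rn}\binom Ej4^j\le\pi e^{\varepsilon_r'n},\qquad\text{where }\varepsilon_r'\to0\text{ as }r\to\infty .
\]
Fix $\eta\in(0,\frac14)$. For a given $\beta$ with $\max_a\beta_a\le1-\eta$, the sum of $\pi$ over assignments with frequencies $\beta$ is at most
\[
\prod_v\sum_a\beta_a^{d_v/2}\le3^{\varepsilon_rn}(1-\eta)^{c_0n/2}.
\]
There are polynomially many $\beta$. So for large $r$ it is exponentially unlikely that any assignment with $\max_a\beta_a\le1-\eta$ satisfies (b). By \cite{J09}, a uniform pairing is simple with probability bounded away from zero when $\sum d_v\to\infty$ and $\sum d_v^2=O(\sum d_v)$. The same conclusion therefore holds for $G_r$.

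Thus, with probability at least $1-\varepsilon_r-o(1)$, one letter of the actual marking carries a fraction more than $1-\eta$ of the half-edges. It is not one of the two balanced letters. For large $r$ it is neither $0$ nor $1$, since $|\beta_0-\beta_1|\le\varepsilon_r/c_0$ by (a) and (b). So it is $\half$. In the limit, the probability that $o$ is a core vertex with another mark is at most $2c\eta+\varepsilon_r$. Let $r\to\infty$ and then $\eta\to0$.

\medskip\noindent{\em Step 3: the mark $\diamond$ does not occur in the limit.}
Let $\lambda^r$ be the iteration \eqref{eq:rec} started from $\lambda^0_{u\to v}=1-y_u$. For numbers $\lambda_w\in\{0,\half,1\}$, the function $bs+\sum_w(\lambda_w-s)_+$ of the label $s$ has minimum $\Sigma_b\{\lambda_w\}$. It is attained exactly for $\mx{b+1}\{\lambda_w\}\le s\le\mx b\{\lambda_w\}$. Consequently, for every label $s'$,
\begin{equation}\label{eq:dp}
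\min_s\Big\{bs+\sum_w(\lambda_w-s)_++(1-s-s')_+\Big\}=\Sigma_b\{\lambda_w\}+\big(1-\mx b\{\lambda_w\}-s'\big)_+ .
\end{equation}
Give a vertex $u$ the label $s$, keep $y$ beyond distance $r$ from $u$, and minimize the cost over the remaining labels. By \eqref{eq:dp} and induction from the boundary, the result is
\begin{equation}\label{eq:root}
\text{constant}+bs+\sum_{w\sim u}(\lambda^r_{w\to u}-s)_+ .
\end{equation}

Let $y_u=\half$. We claim that every finite modification $y'$ with $y'_u\ne\half$ costs strictly more than $y$. Otherwise $y'$ is compatible, by Step 1. Let $y''$ equal $y'$ on $\{y=\half\}$ and $y$ elsewhere. To see that $y''$ is compatible, we need only check edges $vw$ with $y_v=\half\ne y_w$. If $y_w=0$, then $\omega_{vw}=1$ and $y''_v+y''_w\le1$. If $y_w=1$, then $\omega_{vw}=0$ and $y''_v+y''_w\ge1$. So $y''$ has the same cost as $y$. This contradicts Lemma \ref{lem:round}, whose first assertion is local for finite sets and passes to the limit.

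Hence $s=\half$ is the only minimizer of \eqref{eq:root}. So the $b$-th and $(b+1)$-th largest of the $\lambda^r_{w\to u}$ both equal $\half$, for every $r$. It follows that $\lambda^r_{u\to v}=\half$ for all $v\sim u$ and all $r$. Taking $r$ large and using (F), it also follows that $N^-(u)<b<N^+(u)$. Thus $u$ is a core vertex, and by Step 2 its mark is not $\diamond$.

\medskip\noindent{\em Step 4: $\lambda^r_{u\to v}=\mu_{u\to v}$ for all $r$ beyond a finite time that depends only on the unmarked tree and the edge.}
Call $u\to v$ {\em open} if $\mu_{u\to v}=\half$ and $u$ is not a core vertex. For edges that are not open, the assertion follows from (F) and Steps 2 and 3. For an open edge it follows from the assertion for its inputs. By K\"onig's lemma, it suffices to exclude a ray $u_0,u_1,\dots$ leading away from the root with all edges $u_i\to u_{i-1}$ open. We may assume $x^-<x^+$.

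Among the messages sent to $u_i$ by its children other than $u_{i+1}$, let $a_i^-$ equal $1$ and let $a_i^+$ be non-zero. The upward messages on the ray are $\half$, so $a_i^-\le b-1\le a_i^+$. The downward messages are integers, because the ray has no core edge. If $\mu_{u_{i-1}\to u_i}=1$, then $\mu_{u_i\to u_{i+1}}$ cannot be $1$; so it is $0$, and $a_i^-=b-1$. If $\mu_{u_{i-1}\to u_i}=0$, then $\mu_{u_i\to u_{i+1}}$ cannot be $0$; so it is $1$, and $a_i^+=b-1$.

The conditions $a_i^-=b-1$ and $a_i^+=b-1$ therefore alternate along the ray. The expected number of descending paths of length $2k$ from a given vertex with this property is at most
\[
2\big[c\,\Prob(N^-=b-1)\cdot c\,\Prob(N^+=b-1)\big]^k=2\big[f'(x^-)f'(x^+)\big]^k .
\]
This tends to zero by Lemma \ref{lem:rde}.

\medskip\noindent{\em Step 5: conclusion.}
Call a vertex $u$ of $G$ {\em good} if its ball of radius $r+2$ is a tree without the mark $\diamond$, and $\lambda^r=\mu^r$ on all edges entering $u$ or a neighbor of $u$. The time in Step 4 is the same for all subsequential limits. So Steps 3 and 4 give
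\[
\lim_{r\to\infty}\limsup_{n\to\infty}\Prob(1\text{ is not good})=0 .
\]
This remains true given $e\notin G$. It also remains true given $e\in G$, because that conditional probability equals $\E[X_1;1\text{ is not good}]/((n-1)p)$. We may thus assume that $1$ and $2$ are good for the chosen minimizer of $G-e$ and for that of $G+e$.

Let $y$ be either of these minimizers. In each of the two graphs, minimize $C$ over the labelings that agree with $y$ beyond distance $r$ from $\{1,2\}$. By \eqref{eq:root} and \eqref{eq:dp}, the minimum in $G+e$ exceeds the minimum in $G-e$ by
\[
J=(\mu_1^{r+1}+\mu_2^{r+1}-1)_+ .
\]
No small cluster of $y$ comes within distance $r+1$ of $\{1,2\}$. So all small odd clusters survive these modifications, in both graphs. Starting from the minimizer of $G-e$, we get $\tilde\nu(G+e)\le\tilde\nu(G-e)+J$. Starting from that of $G+e$, we get $\tilde\nu(G-e)\le\tilde\nu(G+e)-J$.
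\end{proof}

\subsection{Proof of Theorem \ref{thm:mom}}

For an edge set $H$ covering $v(H)$ vertices, let $\chi_H=\prod_{e'\in H}(\xi_{e'}/\sqrt{pq})$. These variables form an orthonormal basis. The coefficients of a function $g$ are
\[
\hat g(H)=\E[g\chi_H]=(pq)^{|H|/2}\,\E\Delta_Hg,\qquad\Delta_H=\prod_{e'\in H}\Delta_{e'} .
\]
Let $\mathcal T_L$ be the family of trees with between $1$ and $L$ edges. Let $G^\circ$ be $G$ without its edges at vertex $1$, and keep $e=\{1,2\}$.

\begin{lemma}\label{lem:trees}
Let $g=g_n$ be isomorphism-invariant. Suppose that for each $\varepsilon>0$ there are $r$ and a bounded function $h$ of the $r$-neighborhood of $\{1,2\}$ in $G-e$, both independent of $n$, with $\limsup_n\|\Delta_eg-h\|_2\le\varepsilon$. Then $\Var g=O(n)$, and
\begin{gather}
\lim_{L\to\infty}\limsup_{n\to\infty}\frac1n\sum_{H\notin\mathcal T_L}|H|\,\hat g(H)^2=0,\label{eq:trees}\\
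\frac1n\Var g=\E\Var(g\mid G^\circ)-\frac c2\,\E(\Delta_eg)^2+o(1).\label{eq:bethe}
\end{gather}
\end{lemma}

\begin{proof}
By symmetry,
\begin{equation}\label{eq:ve}
\sum_H|H|\,\hat g(H)^2=\binom n2pq\,\E(\Delta_eg)^2,\qquad
\sum_Hv(H)\,\hat g(H)^2=n\,\E\Var(g\mid G^\circ).
\end{equation}
The first identity gives $\Var g=O(n)$. Likewise, the sum in \eqref{eq:trees} equals $\binom n2pq\sum\widehat{\Delta_eg}(H)^2$, taken over $H\not\ni e$ with $H+e\notin\mathcal T_L$. So it suffices to show, for each $h$, that $\sum\hat h(H)^2$ over the same range vanishes as $n\to\infty$ and then $L\to\infty$.

We have $\Delta_{e'}h=0$ unless $e'$ has an end within distance $r$ of $\{1,2\}$. Hence
\[
\sum_H|H|\,\hat h(H)^2=pq\sum_{e'}\E(\Delta_{e'}h)^2=O(1),
\]
and the sets with $|H|\ge L$ contribute $O(1/L)$.

Now fix an isomorphism type of $H+e$, with $v$ vertices, $j$ edges and $k$ components. If $\Delta_Hh\ne0$, then all of $H$ lies in the $r$-neighborhood of $\{1,2\}$ in $G\cup H$. After contracting the $k$ components to points, $G$ must then contain a tree of bounded size through these points. Such a tree with $i$ further vertices has $i+k-1$ edges, so this event has probability $O(n^{1-k})$. The type therefore contributes
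\[
O\big(n^{v-2}p^{j-1}n^{2-2k}\big)=O\big(n^{v-j+1-2k}\big).
\]
Since $v-j\le k$, this is $O(1/n)$ unless $H+e$ is a tree. This proves \eqref{eq:trees}.

Finally, $v(H)-|H|=1$ for trees, and $|v(H)-|H|-1|\le|H|$ for all non-empty $H$. By \eqref{eq:trees}, $\Var g=\sum_H(v(H)-|H|)\hat g(H)^2+o(n)$. Now \eqref{eq:ve} gives \eqref{eq:bethe}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mom}]
The limit of the mean follows from Proposition \ref{prop:local}. For the variance, \eqref{eq:tilde} lets us replace $S_n(\psi,t)$ by
\begin{equation}\label{eq:g}
g=\sum_i\psi(X_i)+t\tilde\nu(G).
\end{equation}
Lemma \ref{lem:trees} applies to $g$, by Proposition \ref{prop:local}, \eqref{eq:tilde} and truncation of $\nabla\psi$. Let $(k,\mu)$ and $(k',\mu')$ be independent copies of $(\deg o,\mu_o)$, and put $J=(\mu+\mu'-1)_+$. The same facts give
\begin{equation}\label{eq:edge}
\E(\Delta_eg)^2\to\E\big(\nabla\psi(k)+\nabla\psi(k')+tJ\big)^2 .
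\end{equation}

For the vertex term, condition on $X_1$ and add the edges $1w_1,1w_2,\dots$ to $G^\circ$ in random order. Up to relabeling, the $j$-th step has the law of adding $e$ to $G-e$, given that vertex $1$ has degree $j-1$ in $G-e$. For fixed $j$ this condition has probability bounded away from zero. Also $\mu^{r-1}_{w_i\to1}=\mu^r_{w_i\to1}$ with probability tending to one as $n\to\infty$ and then $r\to\infty$. By Proposition \ref{prop:local}, in the same sense, the $j$-th step increases $\tilde\nu$ by
\[
\big(\mu^r_{w_j\to1}-\mx b\{\mu^r_{w_i\to1}:i<j\}\big)_+ .
\]
These increments add up to $\Sigma_b\{\mu^r_{w\to1}\}$. Since $|\tilde\nu(G)-\tilde\nu(G^\circ)|\le2X_1$, the difference $g(G)-g(G^\circ)$ is approximated in $L^2$ by
\[
\psi(X_1)-\psi(0)+\sum_{w\sim1}\nabla\psi(X_w-1)+t\,\Sigma_b\{\mu^r_{w\to1}\}.
\]
Now $\E\Var(g\mid G^\circ)$ is half the mean square difference between the values of $g$ for two independent choices of the edges at $1$. The two resulting neighborhoods converge to independent trees, and fourth moments are bounded. Hence
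\begin{equation}\label{eq:vertex}
\E\Var(g\mid G^\circ)\to\Var(U+V),\qquad U=\psi(N)+t\Lambda,\quad V=\sum_{w\sim o}\nabla\psi(k_w),
\end{equation}
where $k_w$ is the number of children of $w$ in $T$.

The subtrees of the children of $o$ form a Poisson process. Attaching a subtree with data $(k,\mu)$ to a root with data $(k',\mu')$ increases $U$ by $\nabla\psi(k')+tJ$. The Mecke formula gives
\[
\Var V=c\,\E\big[\nabla\psi(k)^2\big],\qquad \operatorname{Cov}(U,V)=c\,\E\big[\nabla\psi(k)(\nabla\psi(k')+tJ)\big].
\]
Insert \eqref{eq:edge} and \eqref{eq:vertex} into \eqref{eq:bethe}. After cancellation,
\[
\frac1n\Var g\to\Var U+c\big(\E\nabla\psi(N)\big)^2-\frac{ct^2}2\E J^2 .
\]
This is \eqref{eq:sigma}, because $\E J^2=(x^-)^2+\half x^-(x^+-x^-)=\half x^-(x^-+x^+)$.

For positivity, let the two trees have order $j$. Condition on the vertex sets of the tree components of $G$ of order $j$, and on the rest of $G$. These components are then independent uniform labeled trees, and $S_n(\psi,t)$ is additive over components. Their expected number is of order $n$, so the variance is at least a positive multiple of $n$.
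\end{proof}

\section{Asymptotic normality}

We can now state the main results. Recall that $R_n$ is an arbitrary deterministic sequence of Fr\'echet means. The variances are listed for $p\le\half$; for $p>\half$ one passes to complements.

\begin{theorem}\label{thm:main}
If $n^2p(1-p)\to\infty$, then for each $*\in\{-,0,+\}$,
\begin{equation}\label{eq:main}
\frac{Y_n^*-\E Y_n^*}{\sqrt{\Var Y_n^*}}\xrightarrow{D}\mathcal N(0,1).
\end{equation}
The variances behave as follows.
\begin{itemize}
\item[(i)] If $np\to0$, then $\Var Y_n^*\sim8n^2p$.
\item[(ii)] Suppose that $np\to c\in(0,\infty)$ and that $m$ and $\iota$ are eventually constant, which is automatic if $c\notin\mathbb Z$. Then, with $b=m$ in \eqref{eq:sigma},
\begin{gather*}
\frac1n\Var Y_n^-\to\sigma^2(\varphi_-,-4)>0,\qquad\frac1n\Var Y_n^+\to\sigma^2(\varphi_+,0)>0,\\
\frac1n\Var Y_n^0=2c^2+8c(c-m+1+\theta_n)^2+4c\,\theta_n(1-\theta_n)+o(1),
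\end{gather*}
where $\theta_n$ is the fraction of vertices of degree $m-1$ in $R_n$.
\item[(iii)] If $np\to\infty$, then $\Var Y_n^*\sim2n^3p^2q^2$.
\end{itemize}
\end{theorem}

When $\iota=0$ we have $\theta_n\to0$, and the variance of $Y_n^0$ agrees with \cite{FTH}. When $np$ is a fixed integer, its leading term depends on the chosen mean.

\begin{theorem}\label{thm:dist}
Suppose $n^2p(1-p)\to\infty$, and put $v_n^*=\Var Y_n^*/(4\E Y_n^*)$. Then for each $*\in\{-,0,+\}$,
\[
\frac{F_n^*-\sqrt{\E Y_n^*}}{\sqrt{v_n^*}}\xrightarrow{D}\mathcal N(0,1).
\]
In the three cases of Theorem \ref{thm:main}, respectively:
\begin{itemize}
\item[(i)] $v_n^*\to1$;
\item[(ii)] $v_n^-\to\dfrac{\sigma^2(\varphi_-,-4)}{4(\E\varphi_-(N)-4\gamma)}$ and $v_n^+\to\dfrac{\sigma^2(\varphi_+,0)}{4\,\E\varphi_+(N)}$;
\item[(iii)] $v_n^-\sim\dfrac{npq}2$, $v_n^0\sim\dfrac{npq}6$ and $v_n^+\sim\dfrac{npq^2}{2(q+2)}$.
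\end{itemize}
\end{theorem}

The condition $n^2p(1-p)\to\infty$ is necessary. Along a subsequence with $n^2p$ bounded, the only mean is eventually the empty graph, and $\Prob(F_n^*=0)$ stays away from zero. No normalization then gives a normal limit.

Case (ii) rests on the following theorem.

\begin{theorem}\label{thm:match}
Fix $b\ge1$ and let $np\to c\in(0,\infty)$. For every $t\in\mathbb R$ and every $\psi$ of at most polynomial growth,
\[
\frac{S_n(\psi,t)-\E S_n(\psi,t)}{\sqrt n}\xrightarrow{D}\mathcal N\big(0,\sigma^2(\psi,t)\big).
\]
In particular, $(\nu_b(G)-\E\nu_b(G))/\sqrt n$ converges to a centered normal law with variance
\[
\Var\Lambda-\frac c4x^-(x^-+x^+)>0 .
\]
\end{theorem}

For $b=1$, this evaluates the variance constant for $G_{n,c/n}$ in \cite{GKSS} as
\[
\tfrac14\big[1+x^--x^+-(1-x^--x^+)^2-cx^-(x^-+x^+)\big].
\]

\subsection{Proof of Theorem \ref{thm:match}}

We use the classical method of cumulants.

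\begin{lemma}\label{lem:cum}
Fix $L$, and let $P=\sum_{H\in\mathcal T_L}a_H\prod_{e\in H}\xi_e$ with uniformly bounded coefficients. For fixed $j\ge2$, the $j$-th cumulant of $P$ is $O(n\max\{1,np\}^{jL/2})$.
\end{lemma}

\begin{proof}
Expand the cumulant multilinearly over $H_1,\dots,H_j$. A term vanishes unless the union of these trees is connected and each of its edges is covered at least twice. The union then has $k\le jL/2$ edges and at most $k+1$ vertices, which leaves $O(n^{k+1})$ choices. Each such term is $O(p^k)$, since $\E|\xi_e|^s\le2p\le1$ for $s\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:match}]
By \eqref{eq:tilde} it suffices to treat the function $g$ in \eqref{eq:g}. Let $g_L=\sum_{H\in\mathcal T_L}\hat g(H)\chi_H$. A tree $H$ has $\Theta(n^{|H|+1})$ copies, all with the same coefficient, and $\Var g=O(n)$. Hence $\hat g(H)(pq)^{-|H|/2}=O(1)$ on $\mathcal T_L$. By Lemma \ref{lem:cum}, all cumulants of $g_L/\sqrt n$ of order at least three tend to zero. So for real $s$,
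\[
\E e^{isg_L/\sqrt n}-e^{-s^2\Var(g_L)/(2n)}\to0 .
\]
By \eqref{eq:trees}, $\limsup_n\Var(g-g_L)/n\to0$ as $L\to\infty$. Together with Theorem \ref{thm:mom}, this proves the convergence.

On $b+3$ vertices, the star has $\nu_b=b$ and the path has $\nu_b>b$. Hence $\sigma^2(0,1)>0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Every subsequence has a further subsequence falling under (i), (ii) or (iii), and all the results above hold along subsequences. It suffices to treat these three cases. From $\xi_e^2=pq+(1-2p)\xi_e$ we get the orthogonal decomposition
\begin{equation}\label{eq:quad}
\sum_i\big(\varphi(X_i)-\E\varphi(X_i)\big)=4(np-m+1-2p)\sum_e\xi_e+P_n,\qquad
P_n=2\sum_i\sum_{\substack{j<k\\ j,k\ne i}}\xi_{ij}\xi_{ik},
\end{equation}
with $\Var P_n=2n(n-1)(n-2)p^2q^2$.

\begin{proof}[Proof of (i)]
For large $n$ the only mean is the empty graph, so $Y_n^*=\sum_i\varphi(X_i)$. The linear part of \eqref{eq:quad} has variance asymptotic to $8n^2p$, while $\Var P_n=o(n^2p)$. The central limit theorem for the binomial law gives \eqref{eq:main}.
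\end{proof}

\begin{proof}[Proof of (ii)]
We have $\E X_{\max}^4\le n\E X_1^4=O(n)$. By Proposition \ref{prop:red}, $Y_n^-$ and $Y_n^+$ differ from $S_n(\varphi_-,-4)$ and $S_n(\varphi_+,0)$ by $o(\sqrt n)$ in $L^2$. Theorems \ref{thm:mom} and \ref{thm:match} give their variances and normal limits.

For positivity, compare the star and the path on four vertices. The value on the star exceeds the value on the path by
\[
2+4\cdot\mathbf 1\{m\in\{1,2\}\}-2\iota\mathbf 1\{m=2\}
\qquad\text{and}\qquad
2+2\iota\mathbf 1\{m=2\}
\]
for the two parameters, respectively. Both numbers are positive.

By \eqref{eq:id} and \eqref{eq:quad},
\begin{equation}\label{eq:fixed}
Y_n^0-\E Y_n^0=P_n+\sum_{i<j}\big[4(np-m+1-2p)+2\delta_i+2\delta_j-4\cdot\mathbf 1\{ij\in R_n\}\big]\xi_{ij}.
\end{equation}
The indicator affects only $O(n)$ pairs. So the average squared coefficient is
\[
16(c-m+1+\theta_n)^2+8\theta_n(1-\theta_n)+o(1),
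\]
which gives the stated variance. All cumulants of \eqref{eq:fixed} are $O(n)$ by Lemma \ref{lem:cum}, and \eqref{eq:main} follows.
\end{proof}

\begin{proof}[Proof of (iii)]
By \eqref{eq:id}, for each mean $R$, one edge changes $d_{\rm F}^2(G,R)-\sum_i\varphi(X_i)$ by at most $8$. The same holds for the minimum and the maximum over $R$. The Efron--Stein inequality $\Var g\le pq\sum_e\E(\Delta_eg)^2$ and \eqref{eq:quad} give
\[
\Var(Y_n^*-P_n)=O(n^2p)=o(\Var P_n).
\]
By Lemma \ref{lem:cum} with $L=2$, the $j$-th cumulant of $P_n/\sqrt{\Var P_n}$ is $O(n^{1-j/2})$. This proves both the variance formula and \eqref{eq:main}.
\end{proof}

\begin{remark}
Normality for each fixed mean does not by itself carry over to a minimum, and it can fail for a subset of $\mathcal M_n$. Let $np=m\ge1$ be a fixed integer and $n$ even. Take an $m$-regular and an $(m-1)$-regular mean. By \eqref{eq:id}, the two squared distances differ by $2\sum_i(X_i-m)$ plus a term bounded in probability. By \eqref{eq:fixed} and Lemma \ref{lem:cum}, their minimum, shifted and divided by $\sqrt n$, converges to $\zeta+\min\{\zeta',0\}$, where $(\zeta,\zeta')$ is centered Gaussian and $\Var\zeta'>0$. Writing $\zeta$ as a multiple of $\zeta'$ plus an independent variable, we see from Cram\'er's decomposition theorem that this limit is not normal.
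\end{remark}

\subsection{Proof of Theorem \ref{thm:dist}}

\begin{proof}
Again it suffices to treat the three cases. In case (i), $\E Y_n^*=n\E[X_1^2+X_1]\sim2n^2p$. In case (ii), Proposition \ref{prop:red} and Theorem \ref{thm:mom} give
\[
\frac1n\E Y_n^-\to\E\varphi_-(N)-4\gamma,\qquad\frac1n\E Y_n^+\to\E\varphi_+(N).
\]
All three expectations are then of order $n$, because $Y_n^+\ge Y_n^0\ge Y_n^-\ge\#\{i:X_i\ge m+2\}$. In case (iii) the expectations are given by Proposition \ref{prop:dense}.

In every case $\Var Y_n^*=o((\E Y_n^*)^2)$, so $F_n^*/\sqrt{\E Y_n^*}\to1$ in probability. Since
\[
F_n^*-\sqrt{\E Y_n^*}=\frac{Y_n^*-\E Y_n^*}{F_n^*+\sqrt{\E Y_n^*}},
\]
Theorem \ref{thm:main} and Slutsky's theorem give the limit law. Dividing the variances in Theorem \ref{thm:main} by $4\E Y_n^*$ gives the values of $v_n^*$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Ald} D. Aldous. The $\zeta(2)$ limit in the random assignment problem. {\em Random Structures Algorithms} 18 (2001).
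\bibitem{AL} D. Aldous and R. Lyons. Processes on unimodular random networks. {\em Electron. J. Probab.} 12 (2007).
\bibitem{Cao} S. Cao. Central limit theorems for combinatorial optimization problems on sparse Erd\H{o}s--R\'enyi graphs. arXiv:1905.08366.
\bibitem{CCKLR} A. Coja-Oghlan, O. Cooley, M. Kang, J. Lee and J. B. Ravelomanana. The sparse parity matrix. {\em Advances in Combinatorics} (2023).
\bibitem{FTH} Q. Feng, Z. Tang and Z. Hu. Limit laws for the distance to Fr\'echet means of random graphs. arXiv:2603.28212.
\bibitem{Fre} M. Fr\'echet. Les \'el\'ements al\'eatoires de nature quelconque dans un espace distanci\'e. {\em Ann. Inst. H. Poincar\'e} 10 (1948).
\bibitem{GKSS} M. Glasgow, M. Kwan, A. Sah and M. Sawhney. A central limit theorem for the matching number of a sparse random graph. arXiv:2402.05851.
\bibitem{vdH} R. van der Hofstad. {\em Random Graphs and Complex Networks}, Vol. 2. Cambridge University Press, 2024.
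\bibitem{J94} S. Janson. Orthogonal decompositions and functional limit theorems for random graph statistics. {\em Mem. Amer. Math. Soc.} 111 (1994).
\bibitem{J09} S. Janson. The probability that a random multigraph is simple. {\em Combin. Probab. Comput.} 18 (2009).
\bibitem{JLS} S. Jing, W.-K. Lam and A. Sen. Central limit theorem of maximum weight matching on random graphs with prescribed degrees. arXiv:2609.39219.
\bibitem{KS} R. Karp and M. Sipser. Maximum matchings in sparse random graphs. {\em Proc. 22nd FOCS} (1981).
\bibitem{Kre} E. Krea\v ci\'c. {\em Some problems related to the Karp--Sipser algorithm on random graphs}. PhD thesis, University of Oxford, 2017.
\bibitem{MPS} E. M. Malatesta, G. Parisi and G. Sicuro. Fluctuations in the random-link matching problem. arXiv:1905.08529.
\bibitem{Mey} F. G. Meyer. The Fr\'echet mean of inhomogeneous random graphs. {\em Complex Networks and Their Applications X} (2021).
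\bibitem{Nik} V. Nikiforov. Eigenvalues and degree deviation in graphs. arXiv:math/0506257.
\bibitem{Pit} B. Pittel. On tree census and the giant component in sparse random graphs. {\em Random Structures Algorithms} 1 (1990).
\bibitem{Sal} J. Salez. The cavity method for counting spanning subgraphs subject to local constraints. arXiv:1103.3281.
\bibitem{Sch} A. Schrijver. {\em Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.
\bibitem{Sin} D. Singer. Stable orbits and bifurcation of maps of the interval. {\em SIAM J. Appl. Math.} 35 (1978).
\bibitem{Was} J. W\"astlund. Replica symmetry of the minimum matching. {\em Ann. of Math.} 175 (2012).
\bibitem{ZM} L. Zdeborov\'a and M. M\'ezard. The number of matchings in random graphs. arXiv:cond-mat/0603350.
\end{thebibliography}
\end{document}
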